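# On the Normal Cone Formula Based on Strong Subdifferentials: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Lara and Ramos that expresses the normal cone to a convex level set of a supremum function through strong subdifferentials. The proof consists of one inclusion, namely that a translate of the linearized cone lies in the cone of feasible directions, followed by the bipolar theorem. Two of the four original hypotheses are not needed, and Hadamard derivatives can be replaced by Dini derivatives. We also correct the range of an index in the original statement, and we derive Fritz-John (FJ) and Karush-Kuhn-Tucker (KKT) conditions. Examples clarify the role of the assumptions.

## 1 Introduction

Quasiconvex constraints define a convex feasible set, and for this reason they have been studied in mathematical programming since the work of Arrow and Enthoven [1]. To obtain multipliers at a minimizer, one must describe the normal cone to this set in terms of the constraint functions.

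For a convex function, such a description is classical [10, Theorem 23.7]. Convex sets given by nonconvex constraints were treated by Lasserre [6] in the differentiable case, and by Kabgani, Soleimani-damaneh and Zamani [4] using convexificators. Formulas for quasiconvex suprema, based on Fréchet subgradients at nearby points, appear in [2].

For the strongly quasiconvex functions of Polyak [9], Kabgani and Lara [3] introduced the strong subdifferential and obtained the first normal cone formulas involving it. Lara and Ramos [5, Theorem 1] then gave a general formula for finitely many constraints, on which they base their necessary optimality conditions. Their proof, the only one we are aware of, argues by contradiction. It applies a separation theorem, perturbs the resulting direction inside certain tangent cones, and then splits into two cases. One case uses compactness. The other uses the interior of the polar of a pointed cone and a second separation.

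In this paper, we prove that formula directly and under weaker assumptions. The lower estimate of the normal cone, and the use of regularity to produce feasible directions, are as in [5]. Adding a Slater direction to a linearized direction is also done there, and is the classical way of using the Mangasarian-Fromovitz condition [7] (see [8] for nonsmooth constraint qualifications). Our contribution is to carry out this step on support functions instead of individual subgradients. The Slater inequality then keeps its uniform margin. This eliminates the tangent cones, both cases and the second separation, together with the hypotheses they required.

The paper is organized in the following way. Section 2 fixes notation and recalls the strong subdifferential. Section 3 contains the proof and a comparison with [5]. Section 4 deduces optimality conditions, and Section 5 concludes.

## 2 Preliminaries

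### 2.1 Tools from variational analysis

For $B\subset\mathbb R^n$, the support function and the polar cone are
$$\sigma(B;d):=\sup_{\xi\in B}\langle \xi,d\rangle,\qquad B^\circ:=\{d\in\mathbb R^n \mid \sigma(B;d)\le 0\},$$
where $\sup\emptyset=-\infty$. An empty sum of sets is $\{0\}$, and $B+\emptyset=\emptyset$. The *bipolar theorem* [11, Corollary 6.21] states that $B^{\circ\circ}$ is the closure of the set of finite nonnegative combinations of elements of $B$.

For a convex set $\Omega$ and $\bar x\in\Omega$, the cone of feasible directions is $D(\Omega,\bar x):=\mathbb R_+(\Omega-\bar x)$. The tangent and normal cones are given by
$$T(\Omega,\bar x)=\overline{D(\Omega,\bar x)},\qquad N(\Omega,\bar x)=D(\Omega,\bar x)^\circ,$$
see [11, Theorem 6.9]. In particular, $N(\Omega,\bar x)$ is a closed convex cone.

Let $h:\mathbb R^n\to\overline{\mathbb R}$ be finite at $\bar x$. We write $S_h(\bar x):=\{y\mid h(y)\le h(\bar x)\}$. The limiting and horizon subdifferentials [11, Definition 8.3] are denoted by $\partial h(\bar x)$ and $\partial^\infty h(\bar x)$, and both may be empty. The upper Dini and upper Hadamard derivatives are
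$$h^{D+}(\bar x;d):=\limsup_{t\to0^+}\frac{h(\bar x+td)-h(\bar x)}{t},\qquad h^{H+}(\bar x;d):=\limsup_{t\to0^+,\ d'\to d}\frac{h(\bar x+td')-h(\bar x)}{t}.$$
We abbreviate upper and lower semicontinuous by usc and lsc.

### 2.2 The strong subdifferential

**Definition 1** ([3]). Let $\bar x\in K\subset\mathbb R^n$, $\beta>0$ and $\gamma\ge0$. The *strong subdifferential* $\partial^K_{\beta,\gamma}h(\bar x)$ consists of those $\xi\in\mathbb R^n$ such that, for all $y\in K$ and $\lambda\in[0,1]$,
$$\max\{h(y),h(\bar x)\}\ge h(\bar x)+\frac\lambda\beta\langle\xi,y-\bar x\rangle+\frac\lambda2\Big(\gamma-\frac\lambda\beta-\lambda\gamma\Big)\|y-\bar x\|^2. \tag{1}$$

These inequalities are affine in $\xi$, so the set is closed and convex. At a point $y$ with $h(y)\le h(\bar x)$, inequality (1) holds for all $\lambda\in[0,1]$ if and only if
$$\langle\xi,y-\bar x\rangle\le-\frac{\beta\gamma}{2}\|y-\bar x\|^2. \tag{2}$$
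To see this, cancel $h(\bar x)$, divide by $\lambda>0$, and note that the requirement is strongest as $\lambda\to0^+$.

**Definition 2** ([3], [5]). The function $h$ is *$F$-regular* at $\bar x$ on $(K,\beta,\gamma)$ if, for every $d\in\mathbb R^n$,
$$\sigma(\partial^K_{\beta,\gamma}h(\bar x);d)<0\ \Longrightarrow\ h^{D+}(\bar x;d)<0. \tag{3}$$
It is *$F_H$-regular* if (3) holds with $h^{H+}$ in place of $h^{D+}$.

These are the contrapositives of the implications in [5, Definitions 2 and 3]. Since $h^{D+}\le h^{H+}$, every $F_H$-regular function is $F$-regular. Taking $d=0$ in (3) shows that $F$-regularity forces $\partial^K_{\beta,\gamma}h(\bar x)\neq\emptyset$.

## 3 Normal Cone of a Level Set

Let $I$ be finite and let $g_j:\mathbb R^n\to\overline{\mathbb R}$ for $j\in I$. As in [5], we assume that
$$\Omega:=\{x\in\mathbb R^n\mid g_j(x)\le0\ \ \forall j\in I\}$$
is convex, and we fix $\bar x\in\Omega$. Let $J:=\{j\in I\mid g_j(\bar x)=0\}$ be the set of active indices. For each $j\in J$, fix a set $K_j\supset\Omega$ and numbers $\beta_j>0$, $\gamma_j\ge0$. Put
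$$A_j:=\partial^{K_j}_{\beta_j,\gamma_j}g_j(\bar x),\qquad A:=\bigcup_{j\in J}A_j,\qquad C:=\sum_{j\in J}\mathbb R_+A_j,$$
$$M:=\bigcup_{\mu\in\mathbb R_+^{|J|}}\Big\{\sum_{j\in J:\ \mu_j>0}\mu_jA_j+\sum_{j\in J:\ \mu_j=0}\partial^\infty g_j(\bar x)\Big\}.$$

We first record the lower estimate, which is part of [5, Proposition 8].

**Proposition 1.** *We have $A\subset N(\Omega,\bar x)$.*

*Proof.* Let $j\in J$, $\xi\in A_j$ and $y\in\Omega$. Then $y\in K_j$ and $g_j(y)\le0=g_j(\bar x)$, so (2) gives $\langle\xi,y-\bar x\rangle\le0$. ∎

We can now prove the main result.

**Theorem 1.** *Suppose that:*

- *(H1) there is $\hat d\in\mathbb R^n$ with $\sigma(A_j;\hat d)<0$ for all $j\in J$;*
- *(H2) $g_j$ is $F$-regular at $\bar x$ on $(K_j,\beta_j,\gamma_j)$ for all $j\in J$;*
- *(H3) $g_j$ is usc at $\bar x$ for all $j\in I\setminus J$.*

*Then $N(\Omega,\bar x)=\overline C$. If, in addition,*

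- *(H4) $\partial^\infty g_j(\bar x)\subset(S_{g_j}(\bar x)-\bar x)^\circ$ for all $j\in J$,*

*then*
$$N(\Omega,\bar x)=\overline M=\overline{\operatorname{co}M}. \tag{4}$$

*Proof.* Take $d\in A^\circ$ and set $u:=\hat d+d$. For $j\in J$, we have
$$\sigma(A_j;u)\le\sigma(A_j;\hat d)<0. \tag{5}$$
By (H2), $g_j(\bar x+tu)<0$ for all small $t>0$. By (H3), the same is true for $j\notin J$. Since $I$ is finite, we obtain
$$\hat d+A^\circ\subset D(\Omega,\bar x). \tag{6}$$

Let $v\in N(\Omega,\bar x)$. By (6), the linear function $\langle v,\cdot\rangle$ is bounded above by $-\langle v,\hat d\rangle$ on the cone $A^\circ$, so it is nonpositive there. Thus $v\in A^{\circ\circ}$. The sets $A_j$ are nonempty and convex, so the bipolar theorem and Proposition 1 give
$$N(\Omega,\bar x)\subset A^{\circ\circ}=\overline C\subset N(\Omega,\bar x).$$

Now assume (H4). For $j\in J$ we have $\Omega\subset S_{g_j}(\bar x)$, so $\partial^\infty g_j(\bar x)\subset N(\Omega,\bar x)$. Hence $M\subset N(\Omega,\bar x)$. Moreover, each point $\sum_j\mu_j\xi_j$ of $C$, with $\mu_j\ge0$ and $\xi_j\in A_j$, is the limit of $\sum_j(\mu_j+\varepsilon)\xi_j\in M$ as $\varepsilon\to0^+$. Therefore
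$$N(\Omega,\bar x)=\overline C\subset\overline M\subset\overline{\operatorname{co}M}\subset N(\Omega,\bar x).\qquad ∎$$

**Remark 1.** In [5, Theorem 1], the equality $N(\Omega,\bar x)=\overline{\operatorname{co}M}$ is stated for closed convex sets $K_j$ under the following hypotheses:

- (a) condition (H1) holds with $\hat d\in\bigcap_{j\in J}T(K_j,\bar x)$;
- (b) $A^\circ\cap\bigcap_{j\in J}(\partial^\infty g_j(\bar x))^\circ\subset\bigcap_{j\in J}T(K_j,\bar x)$;
- (c) condition (H4) holds, the active constraints are $F_H$-regular, and the constraints are usc at $\bar x$;
- (d) for each $j\in J$, either $A_j$ is compact, or $\mathbb R_+A_j$ is closed and $0\notin A_j$.

We make three comments.

1. In (c), upper semicontinuity is printed for $j\in J$, whereas the proof in [5] invokes it for $j\notin J$. It must be read as covering the inactive indices, since the statement is false otherwise (Example 1).

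2. With this reading, (a) and (c) imply (H1)–(H4), so Theorem 1 contains [5, Theorem 1] in full. Hypotheses (b) and (d), the closedness and convexity of $K_j$, and the upper semicontinuity of the active constraints are not used. In fact, (b) is automatic, because $A^\circ=N(\Omega,\bar x)^\circ=T(\Omega,\bar x)\subset T(K_j,\bar x)$. Hypothesis (d) is a real restriction (Example 2).

3. The argument in [5] records only that $\langle\xi,u\rangle<0$ for each $\xi\in A_j$, where $u$ is the perturbed direction. This leaves open the possibility $\sigma(A_j;u)=0$, and the two cases of (d) serve to exclude it. Inequality (5) excludes it at once.

**Example 1** (Condition (H3) cannot be omitted). On $\mathbb R$, let $g_1(x)=x$. Let $g_2(x)=-1$ for $x\ge0$ and $g_2(x)=1$ for $x<0$. Then $\Omega=\{0\}$, and at $\bar x=0$ we have $J=\{1\}$.

Take $K_1=[-1,0]$ and $\beta_1=\gamma_1=1$. By (2), $A_1=[1/2,\infty)$. The function $g_1$ is continuous and $F_H$-regular, and $\partial^\infty g_1(0)=\{0\}$. Hypothesis (a) holds with $\hat d=-1$. Hypothesis (b) holds because $A^\circ=\mathbb R_-=T(K_1,0)$, and the second alternative of (d) holds. Nevertheless,
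$$\overline{\operatorname{co}M}=\mathbb R_+\ne\mathbb R=N(\Omega,0).$$

**Example 2** (Theorem 1 applies, but (d) fails). On $\mathbb R^2$, consider the single convex constraint
$$g(x)=\max\{x_1^4-x_2,\ x_2^4-x_1\}$$
at $\bar x=0$. Here $\Omega\subset[0,1]^2$ and $\partial^\infty g(0)=\{0\}$. With $K=\Omega$, $\beta=1$ and $\gamma=2$, relation (2) gives
$$A=\{\xi\mid\langle\xi,y\rangle\le-\|y\|^2\ \ \forall y\in\Omega\}.$$
Thus (H1) holds with $\hat d=(1,1)\in\Omega$.

For $\varepsilon>0$ and $s\ge0$ we have $s^2\le\varepsilon s+\varepsilon^{-2}s^4$, as one sees by treating $s\le\varepsilon$ and $s\ge\varepsilon$ separately. Hence $\|y\|^2\le\varepsilon y_1+(1+\varepsilon^{-2})y_2$ on $\Omega$, that is,
$$(-\varepsilon,\,-1-\varepsilon^{-2})\in A.$$
Letting $\varepsilon\to0^+$, we get $\sigma(A;d)\ge0$ whenever $d_2\le0$. By symmetry, the same holds whenever $d_1\le0$. Since $g^{H+}(0;d)=\max\{-d_1,-d_2\}$, the function $g$ is $F_H$-regular, and (4) holds.

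On the other hand, $A$ is unbounded. Testing with $y=(s,s^4)\in\Omega$ for small $s>0$ shows that $A$ contains no vector of the form $(0,-t)$. Thus $(0,-1)$ belongs to $N(\Omega,0)=\overline{\mathbb R_+A}$ but not to $\mathbb R_+A$, and both alternatives of (d) fail.

## 4 Optimality Conditions

We keep the setting of Section 3 and consider the problem
$$\text{minimize } f(x)\ \text{ subject to }\ g_j(x)\le0,\ \ j\in I. \tag{P}$$
Hypothesis (d) plays no part in Theorem 1, but it does allow the closure to be removed.

**Proposition 2.** *Under (H1)–(H3) and (d), we have $N(\Omega,\bar x)=C$. If also (H4) holds and $0\in\partial^\infty g_j(\bar x)$ for all $j\in J$, then $N(\Omega,\bar x)=M$, which is the constraint qualification (GCQ) of [5].*

*Proof.* By (H1), $0\notin A_j$. A compact set that does not contain the origin generates a closed cone, so $\mathbb R_+A_j$ is closed under either alternative of (d). By (H1) and the compactness of the unit sphere, there is $c>0$ such that
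$$c\|w\|\le-\langle w,\hat d\rangle\qquad\text{for all } w\in\mathbb R_+A_j,\ j\in J.$$

Let $v\in N(\Omega,\bar x)$. By Theorem 1, $v$ is the limit of vectors $v^k=\sum_jw_j^k$ with $w_j^k\in\mathbb R_+A_j$. Since $c\sum_j\|w_j^k\|\le-\langle v^k,\hat d\rangle$, the sequences $\{w_j^k\}_k$ are bounded. Passing to a subsequence gives $v\in C$.

Under the additional assumptions, $C\subset M\subset N(\Omega,\bar x)$, which proves the second claim. ∎

The FJ and KKT conditions now follow from a standard rule.

**Corollary 1.** *Let $f$ be proper and lsc, let $\Omega$ be closed, and let $\bar x\in\operatorname{dom}f$ be a local solution of (P). Assume (H1)–(H3) and (d). Then there are $\mu_j\ge0$ and $\xi_j\in A_j$, $j\in J$, such that*
$$-\sum_{j\in J}\mu_j\xi_j\in\partial f(\bar x)\cup\big(\partial^\infty f(\bar x)\setminus\{0\}\big).$$
*In particular, if $f$ is locally Lipschitz at $\bar x$, then $0\in\partial f(\bar x)+\sum_{j\in J}\mu_jA_j$.*

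*Proof.* By [11, Theorem 8.15], if a proper lsc function $f$ has a finite local minimum at $\bar x$ over a closed set $\Omega$, then $-N(\Omega,\bar x)$ meets $\partial f(\bar x)$ or $\partial^\infty f(\bar x)\setminus\{0\}$. By Proposition 2, $N(\Omega,\bar x)=C$. Finally, $\partial^\infty f(\bar x)=\{0\}$ when $f$ is locally Lipschitz at $\bar x$ [11, Theorem 9.13]. ∎

Hypothesis (d) cannot be dropped from Corollary 1. In Example 2, the origin minimizes $f(x)=x_2$ over $\Omega$, but $-\nabla f(0)=(0,-1)\notin C$.

## 5 Conclusions

The normal cone formula of Lara and Ramos follows from inclusion (6) and the bipolar theorem. It needs no compactness of the strong subdifferentials, no closedness of the cones they generate, and no condition on the tangent cones of the sets $K_j$. The convex hull in the formula can also be omitted. Closedness of the generated cones matters only in the passage from this formula to exact multipliers.
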